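# Token-wise Transition Matching: Tight Limits on Few-Step Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transition Matching (TM) permits arbitrary supervising processes, and its fastest variant, Difference Transition Matching (DTM), samples all $n$ tokens of a step independently. This paper asks how many steps the choice of process can save when the process acts on each token separately and the per-token head is exact. For continuous tokens, the worst-case saving over autoregression is zero. With $T<n$ steps, the minimax total variation error is $1$ and the minimax fraction of wrong tokens is exactly $1-T/n$. Tokens of polynomially many bits suffice to approach these values. For binary tokens we construct a single target on which every token-wise process, even one designed for that target, needs $\Omega(\sqrt n)$ steps to reach a small constant per-token Wasserstein error. On this target DTM succeeds in $\tilde O(\sqrt n)$ steps, so it is optimal up to logarithms, while every token-wise Markov corruption needs $\Omega(n/\log^2n)$ steps. All bounds concern the law of the generated sample.

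## 1 Introduction

Shaul et al. (2025) describe a generative model by three choices: a supervising process, a parametrization, and a model for the transition kernel. Their DTM uses one backbone evaluation per step, followed by a small head that samples the tokens independently. They identify this independence as a limitation. Their autoregressive variants remove it at the cost of at least $n$ backbone evaluations.

The framework suggests another remedy, which is to keep the cheap head and find a better process. Limiting this remedy requires new arguments. A supervising process need not be Markov or continuous, so the sampler may erase a token, resample it, or repair an earlier mistake. A large training loss therefore does not imply a bad output.

We consider all processes that treat the tokens separately, with an exact per-token head. Our contributions are:

1. An exact worst-case limit: for continuous or sufficiently large tokens, no such process saves even one step over autoregression.
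2. One binary target that requires $\Omega(\sqrt n)$ steps from all such processes simultaneously.
3. A nearly linear lower bound on that target for those processes that never discard information, including masked, uniform and Gaussian Markov corruptions.
4. A proof that DTM attains the $\sqrt n$ bound on that target, up to logarithms.

## 2 Token-wise Transition Matching

### 2.1 General framework

**Notation.** A sample has $n$ tokens. The target is $p$ and the generated law is $\hat p$. We write $\mathcal W_{\rm tok}$ for the Wasserstein distance whose cost is the fraction of differing tokens. For tokens in $\{\pm1\}^k$, $\mathcal W$ uses the fraction of differing bits. Constants in $\lesssim$, $O(\cdot)$, $c_0$ and $C$ are absolute.

**Supervising process.** A process is *token-wise* if, given the data, the paths $(X^i_0,\dots,X^i_T)$ are independent, and the law $q^i$ of path $i$ depends only on the data token $X_T^i$. The initial state is independent of the data. Intermediate states lie in arbitrary standard Borel spaces.

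A token-wise process is *cumulative* if $X_t^i$ and $X_T^i$ are conditionally independent given $X^i_{t+1}$. Every token-wise Markov corruption is cumulative, as is every token-wise process whose state records its full history.

**Kernel modeling.** An exact per-token head samples the product of the token marginals of the true transition kernel. Equivalently, independently for each $i$,
$$
x_i\sim p(X_T^i=\cdot\mid X_t),\qquad X^i_{t+1}\sim q^i(\cdot\mid X_t^i,\ X_T^i=x_i).\tag{1}
$$
All token-wise parametrizations give this kernel. DTM is (1) for the linear process $X_t=(1-t/T)X_0+(t/T)X_T$ with $X_0\sim\mathcal N(0,I)$. For $T\ge2$ this process is not cumulative.

### 2.2 Limits of the design space

**Processes chosen before the target.** Reveal one token in each of the first $T-1$ steps, and the rest in the last step. The first $T$ tokens then have the correct joint law, so $\mathcal W_{\rm tok}\le1-T/n$, and $T=n$ is exact. This cannot be improved.

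**Theorem 1.** *Let $1\le T<n$, $0<\eta\le1/2$, and $k\ge Cn^5\eta^{-3}\log(n/\eta)$. For every $T$-step token-wise process on tokens in $\{\pm1\}^k$, there is a target for which (1) satisfies*
$$
\mathrm{TV}(\hat p,p)\ge1-\eta,\qquad \mathcal W_{\rm tok}(\hat p,p)\ge1-\frac Tn-\eta,\qquad \mathcal W(\hat p,p)\ge\frac12\Big(1-\frac Tn\Big)-\eta.
$$

A process on continuous tokens can be restricted to any $2^k$ token values. Letting $\eta\to0$ shows that, for continuous tokens and $T<n$, the minimax errors in TV and $\mathcal W_{\rm tok}$ are exactly $1$ and $1-T/n$.

The proof in Appendix A hides a label in each token, in such a way that the process either reveals the label or masks it. Every pair of labels shares a key. Two tokens that are last masked at the same step disagree on their key.

**Processes chosen after the target.** The next result uses one bit per token and lets the process depend on $p$.

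**Theorem 2.** *For all sufficiently large $n$, there is a target $p$ on $\{\pm1\}^n$ for which sampler (1) has the following properties.*

*(a) Every token-wise process with $T\le c_0\sqrt n$ has $\mathcal W(\hat p,p)\ge1/100$.*

*(b) Every cumulative token-wise process with $T\le c_0n/\log^2n$ has $\mathcal W(\hat p,p)\ge1/100$.*

*(c) DTM with $T=\lceil\sqrt n\log^{11}n\rceil$ has $\mathcal W(\hat p,p)\le C/\log n$.*

Appendices B–D give the proof. Together with autoregression, it determines the following step counts for this target.

| Supervising process | Steps for $\mathcal W<1/100$ |
|---|---|
| Best token-wise process | $\tilde\Theta(\sqrt n)$ |
| Linear process (DTM) | $\tilde\Theta(\sqrt n)$ |
| Best cumulative token-wise process | $\tilde\Theta(n)$ |

The target mixes uniform noise with exponentially many components. At a given state, a component of posterior weight above $\varepsilon$ appears with probability $O(1/(\varepsilon n))$. It affects the head once $\varepsilon\approx n^{-1/2}$, and the linear process amplifies a weight slightly above this size until it dominates. In a cumulative process, small weights are held down by a supermartingale inequality.

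The lower bounds also allow a shared random seed visible to the model, such as a random generation order. Each proof bounds the probability of an event that does not depend on the process, so one can average over the seed.

## 3 Related work

**Transition matching.** Shaul et al. (2025) prove that DTM approaches a flow matching step as the step size vanishes. With a joint posterior head, DTM is the stochastic deblending chain of Heitz et al. (2023). Kim et al. (2025) compare TM with flow matching on Gaussians and separated mixtures. These works fix the supervising process.

**Lower bounds for factorized sampling.** Chen, Cong and Li (2025) use codes to obtain linear lower bounds for masked diffusion. Wen et al. (2026) treat deterministic adaptive unmasking with exact marginals and forward KL error. They prove bounds of order $n$ for permutations and $n/\log n$ for a binary codebook mixture. Theorem 2(b) loses a logarithm against the latter, but covers all cumulative processes and gives a constant per-token error. Dmitriev et al. (2026) prove a linear bound for uniform $\tau$-leaping in path KL. Theorems 1 and 2(a) concern the output and also cover processes that forget and revise.

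**Random codebooks.** Xun and Price (2026) use codebooks to prove a $\tilde\Omega(\sqrt n)$ query bound for approximate Gaussian scores. Chen and Wang (2026) obtain $\tilde\Theta(\sqrt n)$ queries for uniform and Gaussian diffusion on random codebooks, using purpose-built algorithms, and $\tilde\Omega(n)$ for masking. Their lower bounds allow arbitrary algorithms, but fix the corruption and use oracle error. Ours fix sampler (1), use exact marginals, and range over processes.

The target of Theorem 2 is a variant of the geometric mixtures of codebooks in arXiv:2612.31494 and arXiv:2612.27482. The labels in Theorem 1 use random binning and soft covering (Wyner, 1975; Han and Verdú, 1993), together with a standard planting comparison.

## 4 Conclusions

With an exact per-token head and large tokens, no token-wise process improves on autoregression in the worst case. On our binary target the choice of process gives a quadratic saving, and DTM already achieves it.

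Theorem 2(c) is an asymptotic Wasserstein guarantee for one target. The worst case over all binary targets remains between $\sqrt n$ and $n$. Our bounds do not address processes that mix tokens, joint heads, or distilled kernels that depart from the true marginals.

## References

- S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. 2025.
- S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- D. Dmitriev, Z. Huang, Y. Wei. Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008, 2026.
- T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.
- E. Heitz, L. Belcour, T. Chambon. Iterative α-(de)blending. SIGGRAPH, 2023.
- J. Kim, R. Saha, M. Sung, Y. Park. Demystifying transition matching. arXiv:2510.17991, 2025.
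- N. Shaul, U. Singer, I. Gat, Y. Lipman. Transition matching: scalable and flexible generative modeling. arXiv:2506.23589, 2025.
- C. Wen, W. Liang, J. Lu, Z. Lin. Serial depth of adaptive parallel sampling. arXiv:2608.25505, 2026.
- A. Wyner. The wire-tap channel. Bell Syst. Tech. J., 1975.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
- Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

## Appendix A: No step can be saved with large tokens

We prove Theorem 1 with errors $O(\eta)$, which suffices after rescaling $\eta$. Set
$$
M=\lceil n^3/\eta\rceil,\qquad\gamma=M^{-3n^2},\qquad B=\gamma^{-6},\qquad N=B^J,
$$
where $J$ is uniform on $\{1,\dots,M\}$.

**The target.** A *label* at position $i$ is a vector of keys $u_i=(u_{ij})_{j\ne i}$, each in $\{1,\dots,M\}$. Under the label law $P$, the pairs $(u_{ij},u_{ji})$, $i<j$, are independent. A pair is one common uniform key with probability $1-1/M$, and two independent uniform keys otherwise. Thus $\min P\ge M^{-2n^2}$, and all pairs agree with probability at least $1-\eta$.

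For each position and label, draw a list of $N$ independent uniform symbols from $\{\pm1\}^k$. To sample $p$, draw labels from $P$ and choose a uniform slot in each corresponding list. By Hoeffding's inequality and the bound on $k$, with probability $1-O(\eta)$ any two listed symbols differ in at least $(1/2-\eta)k$ bits. We may run (1) by drawing a label and slot from each posterior marginal.

**An ideal run.** Fix a position and a time. Let $\ell(a,s)$ be the posterior density of a uniform data token $a$ given state $s$, relative to the uniform law. Call $a$ *low* at $s$ if $\ell\le N/B$, *high* if $\ell\ge NB$, and *middle* otherwise. Let $z(s)$ and $\delta(s)$ be the posterior probabilities of low and middle.

Each position holds a symbol, initially uniform. Call a position *masked* when its symbol is low at its current state. All positions are masked at time zero. A step of the ideal run proceeds as follows.

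- Each masked position drops its symbol and draws a new one from $\ell(\cdot,s)$ conditioned on being low.
- Each masked position $i$ independently draws a label from $\rho_i$, its marginal under $P$ given the labels of the unmasked positions. It inserts its new symbol in a uniform slot of that label's list.
- Unmasked positions keep their symbol, label and slot. All positions then move by $q^i$, using the symbol held.

At the end, fill the empty slots with independent uniform symbols.

The symbol and state at one position form an autonomous Markov chain. Resampling preserves their joint law, so at time $t$ this is the law of $(X_T^i,X_t^i)$ for a uniform data token. A value of $\ell$ is middle for at most two choices of $J$. Hence $\mathbb E\delta\le2/M$.

**The ideal run fails.** Two positions masked at the same step draw independent uniform values for their shared key. With probability at least $1-n^3/M$, no such values ever agree. Group the positions by the last step at which they were masked. There are at most $T$ groups, and output labels in one group disagree pairwise.

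When the listed symbols are separated, the output therefore differs in at least $n-T$ tokens from every sequence of listed symbols whose keys all agree. It remains to transfer this event to the real sampler.

**A regular event.** At a fixed time, sum $\ell(a,s)/N$ over the list of label $u$ at position $j$. Divide by $z(s)$ if $j$ is masked, and by $\ell(\text{held symbol},s)/N$ otherwise. Call the result $S_j(u)$.

For masked $j$, let $I_j\equiv1$, and let $D_j(u)$ be the part of $S_j(u)$ due to middle filler symbols. For unmasked $j$, let $I_j$ indicate its held label and put $D_j=0$. We claim that, with probability $1-O(\eta)$, no slot receives two insertions and at all times
$$
(1-\gamma)I_j\le S_j\le(I_j+\gamma)(1+D_j).\tag{2}
$$

Repeated insertions have probability at most $n^3/N$. Holding a middle symbol at some time has probability at most $2n^2/M$. Each exception below has probability $O(\gamma)$ per position and time.

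1. A position is masked with $z<\gamma$ with probability at most $\gamma$. Discard this event.
2. Given the state at which a symbol is dropped, that symbol is independent of all later states at its position and has density at most $N/(B\gamma)$. The same holds for a newly drawn symbol and all earlier states. Since $\ell(\cdot,s)$ has mean one, each inserted symbol, except one currently kept by an unmasked position, has $\mathbb E[\ell/N]\le1/(B\gamma)$ off the discarded event. By Markov's inequality their total is at most $\gamma^2/3$.
3. Some filler symbol is high with probability at most $M^n/B$.
4. In each list, the sum of $\ell/N$ over low filler symbols has mean $z(1-O(n/N))$ and variance at most $1/B$. For a masked position, Chebyshev's inequality and a union bound put all these sums within $\gamma z/3$ of $z$.
5. If the held symbol is high, the filler contribution to each $S_j(u)$ has mean at most $1/B$. By Markov's inequality all these contributions are at most $\gamma/3$.

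This proves (2).

**Comparison with the sampler.** At time $t$, define
$$
A_t=\sum_uP(u)\prod_jI_j(u_j),\qquad A_t^+=\sum_uP(u)\prod_j(I_j(u_j)+\gamma)(1+D_j(u_j)).
$$
Then $A_t^+\ge A_t\ge\min P$. Given the run before filling, the $D_j$ are independent, with $\mathbb ED_j(u)\le\mathbf 1_{\rm masked}\,\delta/z$. This last quantity has mean at most $2/M$. Jensen's inequality gives
$$
\mathbb E\log(A_t^+/A_t)\le 2n\gamma/\min P+2n/M\lesssim n/M.\tag{3}
$$

Compare the densities of the two experiments on lists, chosen slots and states, relative to uniform lists and the common state kernels. An ideal masked draw contributes $\rho_i(u)\ell/(Nz)$, and a kept symbol contributes $1$. The real posterior on labels and slots is proportional to $P(u)\prod_j\ell(a_j,s_j)$. By (2), its marginal probability for the same choice is at least the ideal factor times $(1-\gamma)^nA_t/A_t^+$.

There are at most $n^2$ such ratios, each at most one. By (3), their product has mean $1-O(\eta)$. The real sampler thus has the failure event with probability $1-O(\eta)$. Fixing suitable $J$ and separated lists gives all three inequalities. ∎

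## Appendix B: The binary target

Write $L=\log n$ and let $\nu$ be uniform on $\{\pm1\}^n$. The *levels* are the $H\asymp n$ integers $j\in[n/40,n/20]$. At level $j$, draw $2^j$ independent uniform *centers* $c\in\{\pm1\}^n$, each with weight $w_c=2^{-j}/H$. Set
$$
\nu_c(x)=\nu(x)\prod_i(1+c_ix_i/2),\qquad p=\tfrac12\Big(\nu+\sum_cw_c\nu_c\Big).
$$
We show that parts (a) and (b) of Theorem 2 hold with probability $1-o(1)$ over the centers, and part (c) with probability at least $1/2$.

**Posteriors.** Under a token-wise process, the posterior for target $\nu$ is a product law $\pi_m$ with mean $m\in[-1,1]^n$. Define
$$
W_c=w_c\prod_i(1+c_im_i/2),\quad\kappa_i(c)=\frac{c_i}{2+c_im_i},\quad Z=1+\sum_cW_c,\quad G=\sum_cW_c\kappa(c).
$$
Put $g=G/Z=\nabla\log Z$. By Bayes' rule, the head for target $p$ draws from
$$
\pi_m(x)\prod_i\big(1+(x_i-m_i)g_i\big).\tag{4}
$$
Each factor lies in $[1/3,3]$.

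**Lemma 3.** *For fixed $m$ and $0<\theta\le1$, expectations over the centers satisfy*
$$
\mathbb E\,\#\{c:W_c>\theta\}\lesssim\frac1{\theta n},\qquad\mathbb E\sum_{W_c\le\theta}W_c^2\lesssim\frac\theta n,\qquad\mathbb E\sum_{W_c>\theta}\min(W_c,1)\lesssim\frac{\log(2/\theta)}n.
$$
*Also, $G^\theta=\sum_{W_c\le\theta}W_c\kappa(c)$ satisfies $|\mathbb EG^\theta_i|\lesssim1/n$ and $\mathbb E|G^\theta|^2\lesssim\theta+1/n$. These bounds persist on any set of levels, and after deleting one center.*

*Proof.* Let $\mathbb E_*$ draw $c$ with density $\prod_i(1+c_im_i/2)$, and let $W^{(j)}$ be its value of $W_c$ if placed at level $j$. For any $\psi$,
$$
\mathbb E\sum_cW_c\psi(c,W_c)=H^{-1}\mathbb E_*\sum_j\psi(c,W^{(j)}).
$$
The $W^{(j)}$ form a geometric sequence, which gives the first three bounds. Under $\mathbb E_*$ the coordinates are independent and $\kappa_i$ is centered. Flipping $c_i$ changes $\#\{j:W^{(j)}\le\theta\}$ by at most two, which bounds $\mathbb EG_i^\theta$. The second bound controls its variance. Deleting a center changes each mean by at most $w_c$. ∎

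**The product map.** On the convex cone generated by $(1,0)$ and the vectors $(1,\kappa(c))$, set
$$
\Phi(Z,G)(x)=Z\prod_i\big(1+(x_i-m_i)G_i/Z\big).
$$

**Lemma 4.** *For independent centered $\Delta_i\ge-1$,*
$$
\mathbb E\Big|\prod_i(1+\Delta_i)-1-\sum_i\Delta_i\Big|\le3\sum_i\mathbb E\Delta_i^2.\tag{5}
$$
*In the norm of $L^1(\pi_m)$,*
$$
\|D\Phi(Z,G)[Z',G']\|\le|Z'|+2|G'-Z'G/Z|.\tag{6}
$$

*Proof.* Put $v=\sum\mathbb E\Delta_i^2$. If $v\le1$, orthogonality bounds the left side of (5) by $(e^v-1-v)^{1/2}\le v$. Otherwise it is at most $2+\sqrt v$.

The derivative in (6) is the probability density $\Phi/Z$ times
$$
Z'+\sum_i\frac{(x_i-m_i)(G_i'-Z'G_i/Z)}{1+(x_i-m_i)G_i/Z}.
$$
Under that density the summands are independent and centered, with total variance at most $3|G'-Z'G/Z|^2$. ∎

## Appendix C: Lower bounds for binary tokens

Let $E$ be the set of points at Hamming distance less than $0.3n$ from some center. The fractional distance to the centers, capped at $0.3$, has mean at most $0.275$ under $p$. If $\hat p(E)\le0.05$, its mean under $\hat p$ is at least $0.285$, so $\mathcal W\ge0.01$. It therefore suffices to bound $\hat p(E)$.

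Hoeffding's inequality gives $\nu(E)\le2^{n/20+1}e^{-0.08n}=o(1)$. For $x\in E$, some center has $W_c(x)\ge w_ce^{0.075n}>1$. Below, the *grid* is $n^{-3}\mathbb Z\cap[-1,1]$.

### C.1 Arbitrary token-wise processes

Let $f(m)=\min(1,|g(m)|^2)$. We claim that, with probability $1-o(1)$,
$$
\int f\,d\mu\lesssim n^{-1/2}\quad\text{for every centered product law $\mu$ on }[-1,1]^n.\tag{7}
$$
For fixed $\mu$, this holds in expectation by Lemma 3 with $\theta=n^{-1/2}$.

Since $|\partial_ig_j|\le2$, independent unbiased rounding to the grid changes $f$ by $O(n^{-3/2})$. A centered law on the grid is a mixture of centered laws on at most two points. So it suffices to treat $e^{O(nL)}$ product laws.

Replacing a center $c$ by $c'$ changes $f$ by at most $4\sqrt n(W_c+W_{c'})$, whose $\mu$-integral is $8\sqrt n\,w_c$. As $\sum w_c^2\le2^{-n/40}$, McDiarmid's inequality and a union bound prove (7).

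For target $\nu$, sampler (1) has the supervising marginals. Its $m$ therefore has a centered product law at every step. Compare it with a modified sampler that uses (4) when $|g|\le1$ and $\pi_m$ otherwise. The KL divergence of $\pi_m$ from (4) is at most $3|g|^2$. By (7), the chain rule and Pinsker's inequality, the two path laws are within $O((T/\sqrt n)^{1/2})$ in TV.

The sampler for $\nu$ ever meets $|g|>1$ with probability $O(T/\sqrt n)$. The modified sampler agrees with the sampler for $p$ until this event. Hence
$$
\mathrm{TV}(\hat p,\nu)\lesssim(T/\sqrt n)^{1/2},
$$
which proves Theorem 2(a). ∎

### C.2 The cumulative case

Put $\alpha=1-1/L$. Condition on the past and let $m'$ be the next value of $m$. Its coordinates are independent.

Write $D=m_i'-m_i$, and let $\mathbb E_0$ refer to drawing $x_i$ from $\pi_m$. Since the process is cumulative, $m_i'$ is the posterior mean of that draw given the new state. Thus $\mathbb E_0D=0$, and the actual law of the new state has relative density $1+g_iD$.

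For $a=\pm1$, the ratio $r=(2+am_i')/(2+am_i)$ lies in $[1/3,3]$. It equals $1+\kappa D$ with $1/3\le|\kappa|\le1$. Taylor's theorem gives $r^\alpha\le1+\alpha(r-1)-(r-1)^2/(36L)$. Also $\mathbb ED=g_i\mathbb E_0D^2$, and $\mathbb ED^2\ge\frac12\mathbb E_0D^2$ when $|g_i|\le1/4$. So, whenever $\|g\|_\infty\le1/(648L)$,
$$
\mathbb Er^\alpha\le1\quad\text{for all }i,a.\tag{8}
$$
In particular, $\mathbb EW_c(m')^\alpha\le W_c(m)^\alpha$.

Take $\theta=n^{-3}$ and define
$$
\varphi_\theta(W)=\min(W,1)^\alpha\mathbf 1_{W>\theta},\qquad\Psi(m)=\sum_c\varphi_\theta(W_c(m)).
$$
We show below that, with probability $1-o(1)$, the following hold for all $m$ and all product laws of $m'$ satisfying (8):
$$
\|g(m)\|_\infty\le C/n+\Psi(m)\quad\text{if }\Psi(m)<1,\tag{9}
$$
$$
\sum_{W_c(m)\le\theta}\mathbb E\varphi_\theta(W_c(m'))\lesssim L/n.\tag{10}
$$
The potential starts at zero. By (8)–(10), its drift is at most $CL/n$ until it first exceeds $1/(1000L)$. The final $m$ is the output, and $\Psi\ge1$ on $E$. Stopping and Markov's inequality give $\hat p(E)\lesssim TL^2/n$, as required.

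To prove (9), fix a grid point $\bar m$. Lemma 3 and Bernstein's inequality give $\|G^{2\theta}(\bar m)\|_\infty\lesssim1/n$ and $\sum_{W_c\le2\theta}W_c(\bar m)\le2$, except with probability $e^{-\Omega(n^2)}$. Take a union bound over grid points. Rounding $m$ to $\bar m$ changes each $W_c$ by a factor $1+O(n^{-2})$ and each $\kappa_i$ by $O(n^{-3})$. Centers with $W_c(\bar m)\le2\theta$ therefore contribute $O(1/n)$ to $G_i(m)$. The others contribute at most $\Psi(m)$.

To prove (10), round both $m$ and $m'$. The constraints become $\mathbb Er^\alpha\le1+Cn^{-3}$, and the sum is at most
$$
2\sum_{W_c(\bar m)\le2\theta}\mathbb E\varphi_{\theta/2}(W_c(\bar m')).
$$
For fixed $\bar m$, the admissible laws of $\bar m_i'$ form a simplex cut by two inequalities, which has $n^{O(1)}$ vertices. By multilinearity, only $e^{O(nL)}$ choices of $\bar m$ and laws need checking.

For each choice, the summands are independent and at most $(2\theta)^\alpha(1+Cn^{-3})^n\lesssim n^{-3}$. Their total mean is $O(L/n)$ by Lemma 3, since $W^\alpha\lesssim W$ for $W>\theta/2$. Chernoff's bound gives failure probability $e^{-\Omega(n^2)}$. A union bound proves (10) and Theorem 2(b). ∎

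## Appendix D: The DTM case

Rescale time to $[0,1]$, with $h=1/T$ and $t'=t+h$. The DTM kernel $K_t$ draws $x$ from (4) and moves $y$ to $y'$, where
$$
y'=y+\frac h{1-t}(x-y),\qquad m_i=\tanh(\lambda_ty_i),\qquad\lambda_t=\frac t{(1-t)^2}.
$$
It is exact for product targets. Write $p_t,\nu_t,\nu_{c,t}$ for the supervising marginals, so that $w_c\nu_{c,t}=W_c\nu_t$. *Negligible* means $O(n^{-A})$ for every $A$. When discussing one center, we flip signs so that $c=(1,\dots,1)$.

**One token.** Let $v_t(y,x)$ be the derivative of $\log(1+m/2)$ along the line from $(t,y)$ to $(1,x)$. Put $r=(x-m)/(2+m)$. Say that $x$ has *bias* $u\in[0,1]$ if its law is $\pi_m(x)(1+ur)$. Bias one is the posterior for $\nu_c$. Direct calculation gives
$$
\mathbb E[v_t\mid y]=a_t(y)+ub_t(y),\qquad b_t(y)=\frac{\lambda_t(1-m^2)^2}{(1-t)(2+m)^2},
$$
where $a_t$ is the mean at bias zero.

Under $\nu_{c,t}$ we have $\mathbb Ea_t=\frac d{dt}\mathbb E_{\nu_t}(1+m/2)=0$. Thus $I(t)=\mathbb E_{\nu_{c,t}}\log(1+m/2)$ has derivative $\mathbb Eb_t>0$ on $(0,1)$. It increases continuously from $0$ to more than $0.13$.

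**Three kinds of levels.** At time $t$, call a level *hidden* if $\log(1/w_c)>nI(t)+\sqrt nL$, *decoded* if $\log(1/w_c)<nI(t)-\sqrt nL$, and *critical* otherwise.

The critical weights sum to $O(L/\sqrt n)$. Since $\log(1/w_c)/n\in[0.017,0.035]$, critical levels occur only in a fixed compact subinterval of $(0,1)$. On a neighborhood of it, $I'\gtrsim1$. There the functions $m,r,v,a,b$ and their first two derivatives along the lines are uniformly bounded, because derivatives of $\tanh$ decay exponentially.

Let $z\in[1,2]$ be one plus the hidden weight. Let $\mathbb E_0$ denote the law of $(y,x,y')$ for target $\nu$. For a critical center, define
$$
V_c=W_c\,(1,\kappa(c)),\qquad R(V)=\Phi((z,0)+V)-z,\qquad e_c(y')=\mathbb E_0[R(V_c)\mid y']-W_c',
$$
where $W_c'$ is evaluated at $(t',y')$. Note that $\int e_c\,d\nu_{t'}=0$. Set $Q=\sqrt nL^2$ and $\theta=Q/n$.

### D.1 Proof of Theorem 2(c)

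Let $F$ be an optimal $1$-Lipschitz test function for $\mathcal W(\hat p,p)$, with values in $[0,1]$. It may depend on the centers. Let $U(y')$ be the expected final value of $F$ when DTM starts at $(t',y')$. We will prove three estimates, with sums over critical centers:
$$
\mathbb E\Big\|p_tK_t-p_{t'}-\tfrac12\sum_ce_c\nu_{t'}\Big\|_1\lesssim n^{-2/3},\tag{11}
$$
$$
\mathbb E\sum_c\int_{W_c'\le\theta}|e_c|\,d\nu_{t'}\lesssim h^2\sqrt nL^{10},\tag{12}
$$
$$
\mathbb E\sum_c\int_{W_c'>\theta}|e_c|\,|U-\nu_c(F)|\,d\nu_{t'}\lesssim Ln^{-3/4}.\tag{13}
$$
The difference $\hat p(F)-p(F)$ telescopes into the integrals of $U$ against $p_tK_t-p_{t'}$. Since $e_c$ has integral zero, we may subtract $\nu_c(F)$ from $U$ in its term. Hence
$$
\mathbb E\mathcal W(\hat p,p)\lesssim T\big(n^{-2/3}+h^2\sqrt nL^{10}+Ln^{-3/4}\big)\lesssim1/L.
$$
Markov's inequality gives the claim. It remains to prove (11)–(13).

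### D.2 Separating the centers

In a step from $p_t$, the pair $(y,x)$ has density $\Phi(Z,G)/2$ relative to $\mathbb E_0$. Under $\nu_{c,t}$, Hoeffding's inequality puts $\log W_c$ within $\sqrt nL/4$ of $\log w_c+nI(t)$, up to negligible probability.

**Decoded levels.** Remove their centers one at a time. By (6), for $V=(Z,G)$,
$$
\|\Phi(V+V_c)-\Phi(V)-\Phi(V_c)\|\lesssim\sqrt n\min(W_c,Z).
$$
Given $y$, the remaining $Z$ is independent of $c$ and has mean at most $2$. Also $\mathbb E_0\min(W_c,2)$ is $w_c$ times a negligible quantity. The total error is therefore negligible. The term $\Phi(V_c)$ moves exactly to $w_c\nu_{c,t'}$.

**Hidden levels.** Given $y$, their sum $\sum V_c$ has mean $(z-1,0)$. Terms with $W_c>e^{-\sqrt n}$ have negligible total expectation after averaging over $y$. The other terms have total variance at most $e^{-\sqrt n}$ in each coordinate. By (6), replacing the sum by its mean has negligible cost. The same replacement is valid in $p_{t'}$, since $n(I(t')-I(t))=O(nh)$ whenever hidden levels exist.

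**Critical levels.** It remains to bound $\mathbb E\|R(\sum V_c)-\sum R(V_c)\|$ for fixed $m$. Call a center *large* if $W_c>n^{-2/3}$, and let $V_S=(Z_S,G_S)$ be the sum over the others. By (5) and Lemma 3,
$$
\mathbb E\Big\|R(V_S)-\sum_{\rm small}R(V_c)\Big\|\lesssim\mathbb E\Big[|G_S|^2+n\sum_{\rm small}W_c^2\Big]\lesssim n^{-2/3}.
$$
If exactly one center $c$ is large, (6) gives
$$
\|R(V_S+V_c)-R(V_c)\|+\|R(V_S)\|\lesssim Z_S+|G_S|+\sqrt n\,Z_S\min(1,W_c).
$$
Here $V_S$ depends only on the other centers, with $\mathbb EZ_S\lesssim L/\sqrt n$ and $\mathbb E|G_S|\lesssim n^{-1/3}$. Summing over $c$ with Lemma 3 gives $O(n^{-2/3})$.

If at least two centers are large, use $\|R(Z,G)\|\le4+Z$. The remaining error is at most a constant times $\sum_{c\ne c'\text{ large}}(1+W_c+Z_S)$. By independence, its mean is $O(n^{-2/3})$. This proves (11).

### D.3 Below the threshold

Fix a critical center and drop its subscript. Put
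$$
\varepsilon=\frac W{z+W},\qquad P=\prod_i(1+\varepsilon r_i),\qquad S=\sum_ir_i.
$$
Then
$$
R=(z+W)P-z=W(1+S)+N,\qquad N=(z+W)(P-1-\varepsilon S).
$$
Since $|\log P|\lesssim n\varepsilon$, we have $|R|+|N|\lesssim nW(1+P)$.

A *planted step* draws $y\sim\nu_{c,t}$, and then independent $x_i$ with a common bias $u=u(y)$. Reweighting $\mathbb E_0$ by $W/w$ or $WP/w$ gives a planted step with $u=0$ or $u=\varepsilon$, respectively. By Hoeffding's inequality, a planted step satisfies, up to negligible probability,
$$
\Big|\sum a_t\Big|\le\sqrt nL,\quad\sum b_t\asymp n,\quad\sum v_t=u\sum b_t+O(\sqrt nL),\quad|S|\lesssim\sqrt nL+un.\tag{14}
$$
Moreover $\log(W'/W)=h\sum v_t+O(nh^2)$. So (14) implies $W'\ge W/2$. If also $u\le\varepsilon$ and $W\le2\theta$, it implies $W'\le2W$ and $|\sum v_t|+|S|\lesssim Q$.

**The linear part.** Let $A_i=1+m_i'/2$ and $B_i=\mathbb E_0[1+m_i/2\mid y_i']$. Then
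$$
\mathbb E_0[W(1+S)\mid y']=w\prod_iB_i\cdot\Big(1+\sum_i(A_i/B_i-1)\Big),\qquad W'=w\prod_iA_i.
$$
Under the probability law $(\prod B_i)\nu_{t'}$, the variables $A_i/B_i-1$ are independent, centered and $O(h)$. By (5), the two displayed functions differ by $O(wnh^2)$ in $L^1(\nu_{t'})$. The sum over critical centers is $O(h^2\sqrt nL)$.

**The nonlinear part.** Fix $y'$, so that $x\sim\pi_{m'}$ under $\mathbb E_0$. Evaluate all quantities at time $s\in[t,t']$ on the line through $(t',y')$ and $(1,x)$.

For every $m$, we have $\mathbb E_{\pi_m}[N\mid x_i]=0$. The law of the other coordinates does not depend on $m_i$, so also $\mathbb E_{\pi_m}[\partial_{m_i}N\mid x_i]=0$. Since $\dot m_i(t')$ depends only on $(y_i',x_i)$,
$$
\mathbb E_0[N(t')\mid y']=\mathbb E_0[\dot N(t')\mid y']=0.
$$
It therefore suffices to bound $N(t)-N(t')+h\dot N(t')$ on $\{W'\le\theta\}$.

Call $(y',x)$ *good* if $|\sum v_{t'}|+|S(t')|\le CQ$, for a sufficiently large $C$. For a good pair with $W'\le\theta$, we have $W(s)\asymp W'$ throughout the step. The time derivatives of order $k=0,1,2$ satisfy $|\varepsilon^{(k)}|\lesssim W'Q^k$ and $|S^{(k)}|\lesssim Q^{1+k}$. Using $nW'\le Q$ and $n\le Q^2$, we get
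$$
|(\log P-\varepsilon S)^{(k)}|\lesssim nW'^2Q^k,\qquad|(\log P)^{(k)}|\lesssim W'Q^{1+k}.
$$
Since $h\theta Q^2\le1$, also $P(s)\asymp P(t')$. Write $P-1-\varepsilon S=(P-1-\log P)+(\log P-\varepsilon S)$. The inequalities $|P-1|\le(1+P)|\log P|$ and $|P-1-\log P|\le(1+P)\log^2P$ now give
$$
|\ddot N(s)|\lesssim(1+P(t'))W'^2Q^4.
$$
We have $\mathbb E_0[P(t')\mid y']=1$. By Taylor's theorem and Lemma 3, good pairs contribute $O(h^2Q^4\theta/n)=O(h^2\sqrt nL^{10})$ in total.

For the other pairs, the bound $|N(t)|\lesssim nW(1+P)$ reduces to planted steps with $u\in\{0,\varepsilon\}$. Under (14), $W'\le\theta$ forces $W\le2\theta$, and hence the pair is good. Likewise $|N(t')|+|\dot N(t')|\lesssim n^2W'(1+P(t'))$, and we apply (14) at time $t'$ with bias at most $\theta$. These contributions are $w$ times a negligible quantity. This proves (12).

### D.4 Above the threshold

**An ideal continuation.** For the fixed critical center $c$, define
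$$
\bar z(m)=1+\mathbb E\sum_{c'\ne c}W_{c'}(m)\mathbf 1_{W_{c'}(m)\le n^{-2/3}}\in[1,2].
$$
Continue a planted step using bias $W/(\bar z+W)$, until the first time $\sigma\ge t'$ at which $W\ge e^{n^{1/4}}$. From then on use bias one. This chain is independent of the other centers.

**Lemma 5.** *For any fixed $1$-Lipschitz $F$, up to negligible probability, $W'>\theta$ implies all of the following: $\sigma\le t+n^{-1/2}$; $W\ge e^{n^{1/4}}$ at every later step; and $|F(\text{output})-\nu_c(F)|\lesssim L/\sqrt n$.*

*Proof.* Assume (14) and $\max_i|y_i|\le L$. The functions $a,b$ change at bounded rates along the steps. By Hoeffding's inequality at each step, up to time $s=t+n^{-1/3}$ the increment of $\log W$ at bias $u$ is at least
$$
h\big(c_0un-C\sqrt nL-Cn(s-t)\big).
$$
While $s\le t+n^{-1/2}$ and $W\ge\theta$, this is $\gtrsim hn\min(1,W)$. Doubling a weight $W\le1$ thus takes time $O(h+1/(nW))$. So $W$ reaches $1$ in time $O(hL+1/Q)=o(n^{-1/2})$. One more step takes it above $e^{n^{1/4}}$. With bias one, it then increases until time $t+n^{-1/3}$.

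Let $t_2$ be the first step time after $t+n^{-1/2}$. At $t_2$, each coordinate is within $\delta=CL/\sqrt n$ of $y_i$. Start two bias-one chains at time $t_2$ from $y-\delta\mathbf 1$ and $y+\delta\mathbf 1$. Each has independent coordinates. Every coordinate starts within $O(\delta)$ in TV of its marginal under $\nu_{c,t_2}$. Since the bias-one kernel is exact for $\nu_c$, this TV bound persists.

The probability of drawing $x_i=1$ increases with $y_i$, and the update is nondecreasing in both. Common random numbers therefore keep our chain between these two chains. For $s\ge t+n^{-1/3}$, Hoeffding's inequality for the lower chain gives
$$
\log W\ge\log w+nI(s)-O(\sqrt nL)\gtrsim n^{2/3}.
$$
The two bounding outputs differ at each coordinate independently, with probability $O(\delta)$. The law of the lower output is within $O(\delta)$ of $\nu_c$ in $\mathcal W$. Hoeffding's and McDiarmid's inequalities give the last assertion. ∎

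**Comparison with DTM.** Couple DTM to this continuation, maximally at each step, until they separate. Fix a state of the ideal chain before $\sigma$ and average over the other centers.

By Lemma 3, one of them is large with probability $O(n^{-1/3})$. Otherwise, (6) bounds the TV distance between the two heads by a constant times
$$
|G_S|+\sqrt n\,|1+Z_S-\bar z|,
$$
where $(Z_S,G_S)$ now sums the other small centers of all levels. This also has mean $O(n^{-1/3})$. From $\sigma$ on, while $W\ge e^{n^{1/4}}$, the mean TV distance is $O(\sqrt n/W)$.

Lemma 5 allows $O(L^{11})$ steps before $\sigma$. It applies conditionally on all centers, and so to our $F$. Consequently, for a planted step and any weight $0\le\omega(y)\le n$, both independent of the other centers,
$$
\mathbb E\big[\omega\,\mathbf 1_{W'>\theta}\,|U(y')-\nu_c(F)|\big]\lesssim n^{-1/4}\,\mathbb E\omega+\text{negligible}.\tag{15}
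$$

Finally, $|e_c|\le\mathbb E_0[|R|\mid y']+W'$. The second term is $w$ times a planted step of bias one. In the first, the region $\{W<\theta/2,\ W'>\theta\}$ contributes $w$ times a negligible quantity, by (14) and $|R|\lesssim nW(1+P)$.

On $\{W\ge\theta/2\}$, use $|R|\lesssim(1+W)(1+P)$. This is dominated by $w$ times planted steps of biases $0$ and $\varepsilon$, with weight $\omega=1+\mathbf 1_{W\ge\theta/2}/W$. By Lemma 3,
$$
\sum_{c\text{ critical}}w_c\,\mathbb E\omega\lesssim\frac L{\sqrt n}+\frac1{\theta n}\lesssim\frac L{\sqrt n}.
$$
Summing (15) proves (13) and completes the proof of Theorem 2. ∎
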